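# Distributed Safe Formation Control on Fixed Planar Graphs using a Barrier Function without Spurious Critical Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that velocity-controlled robots in the plane can avoid collisions between all pairs, and never deadlock one another, using only a fixed sparse communication graph. The graph can be any triangulated polygon or any 3-connected planar graph, so three neighbors per robot can suffice. The initial and desired configurations must be crossing-free drawings of the graph with strictly convex faces and boundary and with enough clearance. They need not be close to each other. We construct a sum of local terms that is a barrier function for this nonconvex set. If one gain is below a threshold, which does not depend on the initial condition, its only critical points are the rotations of the desired formation. The resulting controller is memoryless, uses information from at most four hops away, respects speed limits, and is always feasible. It is safe among obstacles and under arbitrary continuous external commands. Without obstacles or commands, it converges exponentially from every admissible initial condition. For point robots with a fixed boundary, we also obtain an explicit global convergence rate.

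## I. Introduction

Collision avoidance in a team of $N$ robots involves $N(N-1)/2$ constraints, whereas a scalable controller lets each robot follow only a few teammates. Mestres, Nieto-Granda, and Cortés [1] impose control barrier function (CBF) constraints between each robot and a fixed set of neighbors, and solve the resulting network optimization problem in a distributed way. Their guarantees rest on two hypotheses about the team: that avoiding the fixed neighbors is enough to avoid everyone, and that the safety constraints preserve the stability of the formation. Both are reasonable near the desired formation, but neither is guaranteed after a large deformation. We ask whether a controller on a fixed sparse graph can enforce both properties far from the desired formation.

*Literature Review:* CBFs [2] are a standard tool for multi-robot collision avoidance [3]. Distributed implementations are given in [1], [4], and for time-varying graphs in [5], under the assumption that the local problems are feasible. CBF controllers can deadlock [6]. Navigation functions give convergence from almost every initial condition, using centralized information and restrictions on the goals [7].

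In formation control, potentials attached to the links keep adjacent robots apart [8], [9]. For trees, the recent work [10] does so without creating equilibria. Such potentials do not act on nonadjacent pairs. All pairs can be protected if the initial error is small [11], or if the team closely tracks an affine deformation [12]. As noted in [13], existing remedies for large initial errors often weaken the convergence guarantee or require denser sensing.

Our tools come from graph drawing. Tutte's theorem [14] and its extensions [15], [16] deduce the absence of crossings from local convexity. Floater and Gotsman [17] deform one drawing into another by interpolating barycentric weights, which requires a network-wide linear solve at each instant. Bloch, Connelly, and Henderson [18] determined the topology of the space of drawings of a triangulation with fixed convex boundary, and Luo [19] reproved its contractibility using weights. We take the description by weights from [17], [19]. Our local cost is a weighted form of Owen's empirical likelihood [20], and related barycentric coordinates appear in [21]. The use of an expanding motion to exclude critical points of a repulsive energy appears in linkage unfolding [22].

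*Statement of Contributions:* We first show that a sparse memoryless controller based on relative positions cannot both stabilize a well-spaced formation and keep the whole collision-free set invariant. We therefore work on the set of convex drawings with clearance. Our main contribution is a barrier function for this set that is a sum of local terms and, for a small enough gain, has no spurious critical points. It yields a controller that protects all pairs and converges to the formation, up to a rotation, from every point of the set, provided external commands cease and obstacles do not stall the team. No timescale separation is needed, and local feasibility and stability are proved rather than assumed. To our knowledge, this is the first such guarantee for general planar triangulations or 3-connected planar graphs. Finally, for point robots with a fixed boundary, we prove an inverse-polynomial convergence rate valid for all initial drawings.

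## II. Preliminaries

*Notation:* We write $[N]=\{1,\dots,N\}$ and use $\|\cdot\|$ for the Euclidean norm. A configuration is $p=(p_1,\dots,p_N)\in\mathbb R^{2N}$. We set $r_{ij}=p_j-p_i$ and write $\nabla_i$ for the gradient with respect to $p_i$. A *similarity* is a composition of a translation, a rotation, and a positive scaling. If $u$ is the projection of $v$ onto a closed convex set containing $0$, then
$$v^Tu\ge\|u\|^2 .\tag{1}$$

*Convex Drawings:* Let $\mathcal G$ be a simple plane graph on $[N]$ whose outer face is bounded by the cycle $1,\dots,b$. Let $\mathcal I=\{b+1,\dots,N\}$ be its interior vertices and $\mathcal N_i$ the neighbors of $i$. We call $\mathcal G$ a *triangulated polygon* if all its bounded faces are triangles.

A configuration is a *convex drawing* if the straight-line drawing of $\mathcal G$ is an embedding with the prescribed faces, all bounded faces are strictly convex, and $p_1,\dots,p_b$ is a strictly convex counterclockwise polygon. Here strictly convex means that every interior angle is less than $\pi$. We denote the set of convex drawings by $\mathcal D$. It is open. For $p\in\mathcal D$ and $i\in\mathcal I$, the point $p_i$ lies in the interior of the convex hull of its neighbors.

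**Theorem II.1** *(Convex combinations give convex drawings [14]–[16]):* Let $\mathcal G$ be 3-connected or a triangulated polygon. Suppose that $p_1,\dots,p_b$ is a strictly convex counterclockwise polygon, and that each $p_i$, $i\in\mathcal I$, is a convex combination of its neighbors with positive, not necessarily symmetric, weights. Then $p\in\mathcal D$.

We also use the discrete maximum principle. If $f_i\le\sum_{j\in\mathcal N_i}a_{ij}f_j$ for all $i\in\mathcal I$, with positive weights summing to one, then $f$ attains its maximum on the boundary.

*Definable Sets:* A set is *definable* if it is described by a first-order formula, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. Semialgebraic functions and the logarithm are definable, as are their compositions and derivatives. This structure is o-minimal [23]. Definable choice and the piecewise differentiability of definable functions [24, Chs. 6 and 7] then give the following fact.

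**Theorem II.2** *(Selection of a curve):* Let $X\subset(0,\infty)\times\mathbb R^n$ be definable and contain points $(\epsilon,p)$ with arbitrarily small $\epsilon$. Then there are $\epsilon_1>0$ and a $C^1$ curve $p:(0,\epsilon_1]\to\mathbb R^n$ with $(\epsilon,p(\epsilon))\in X$ for all $\epsilon\in(0,\epsilon_1]$.

## III. Problem Statement

Consider $N$ robots with dynamics $\dot p_i=u_i\in\mathbb R^2$ and speed limit $\|u_i\|\le\bar u$, where $\bar u>0$. This model covers differential-drive robots through the off-axis point used in [1]. Robot $i$ is clear of the obstacles when $o_k(p_i)>0$ for all $k\in[M]$, where each $o_k$ is $C^1$. For a safety distance $d>0$, the collision-free set is
$$\mathcal C=\{p:\|r_{ij}\|\ge d\ \text{ for all } i\ne j\}.$$
Our first result shows that $\mathcal C$ is too large to serve as the invariant set of a sparse memoryless controller.

**Proposition III.1** *(Obstruction on the whole collision-free set):* Let $u_l=\kappa_l(p)$, $l\in[N]$, be continuous feedbacks, where $\kappa_l$ depends only on the positions of a set of robots $\mathcal M_l\ni l$. Suppose that no closed-loop solution leaves $\mathcal C$. Suppose also that $\mathcal M_i\cap\mathcal M_j=\emptyset$ and that $\kappa_j$ is invariant under translations. If $q$ is an equilibrium whose pairwise distances exceed $2d$, then $\kappa_i$ vanishes on a neighborhood of $q$.

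*Proof:* Take $p$ near $q$ and a unit vector $n$. Leave the robots of $\mathcal M_i$ at their positions in $p$, and place robot $j$ at $p_i+dn$. Place all remaining robots at fixed offsets from robot $j$, far from it and from each other. The offsets can be chosen independently of $p$ and $n$ so that this configuration lies in $\mathcal C$.

Robot $j$ then has a velocity $v$ that does not depend on $p$ or $n$, and robot $i$ has velocity $\kappa_i(p)$. Invariance of $\mathcal C$ requires $n^T(v-\kappa_i(p))\ge0$. Since $n$ is arbitrary, $\kappa_i(p)=v$. Taking $p=q$ gives $v=0$. ∎

Robot $i$ thus cannot correct even a small error. Disjoint information sets occur in every large enough team with bounded degrees and a bounded number of communication hops. We next define a smaller safe set.

*Avoiding inter-agent collisions:* We make the following assumption throughout.

**Assumption 1** *(Communication graph):* The fixed graph $\mathcal G$ is a 3-connected plane graph or a triangulated polygon.

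Such graphs have average degree below six, and they include all 3-connected cubic planar graphs. A *corner* is an ordered triple $c=(j,i,k)$ of consecutive vertices of a bounded face, in either direction. Let $h_c(p)$ be the distance from $p_k$ to the line through $p_i$ and $p_j$. This function is positive and analytic on $\mathcal D$, and robot $i$ can evaluate it from its neighbors' positions. Define
$$\mathcal S=\{p\in\mathcal D: h_c(p)>d\ \text{ for every corner } c\}.$$
For a triangulation, the inequalities say that every altitude exceeds $d$. Every convex drawing, however distorted, belongs to $\mathcal S$ after sufficient enlargement.

**Lemma III.2** *(Local clearance protects all pairs):* If $p\in\mathcal S$, then $\|r_{ij}\|>d$ for all $i\neq j$.

*Proof:* Fix a side of a bounded face. By convexity, the distances from the other vertices to the line of that side first increase and then decrease along the face. Their minimum is therefore some $h_c$. Hence each vertex of a face is farther than $d$ from every side of that face that does not contain it.

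The segment from $p_i$ to $p_j$ lies in the outer polygon, so it starts in a closed bounded face having $p_i$ as a vertex. It either leaves this face or ends at another of its vertices. In both cases it meets a side that does not contain $p_i$. Its length therefore exceeds $d$. ∎

*Team formation:* The desired formation is a configuration $q$, and $q_1$ is the waypoint of robot 1.

**Assumption 2** *(Desired formation):* $q\in\mathcal S$.

Let $\mathcal Q$ be the set of rotations of $q$ about $q_1$. We seek a distributed controller that keeps $\mathcal S$ invariant, avoids the obstacles, and in free space steers every point of $\mathcal S$ to $\mathcal Q$. The rotation has to be left free. A full turn of the team is a noncontractible loop in $\mathcal S$, so no locally Lipschitz feedback makes a single point globally asymptotically stable on $\mathcal S$.

## IV. Distributed Controller Design

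The barrier function has terms for the interior robots, the boundary robots, and the clearances.

*Interior robots:* For each $i\in\mathcal I$, fix weights $a_{ij}>0$, $j\in\mathcal N_i$, such that
$$\sum_j a_{ij}=1,\qquad \sum_j a_{ij}q_j=q_i .$$
They exist because $q\in\mathcal D$. For $p\in\mathcal D$, define
$$E_i(p)=\max_{y\in\mathbb R^2}\sum_{j\in\mathcal N_i}a_{ij}\log(1+y^Tr_{ij}),\qquad E=\sum_{i\in\mathcal I}E_i .\tag{2}$$
The objective is strictly concave on a bounded open polygon and tends to $-\infty$ at its boundary. It thus has a unique maximizer $y_i(p)$. This maximizer is semialgebraic, and it is analytic by the implicit function theorem. Note that $E_i\ge0$ and that $E_i$ is invariant under similarities.

Let $w_{ij}=a_{ij}/(1+y_i^Tr_{ij})>0$. Stationarity in (2) and the identity $\sum_jw_{ij}(1+y_i^Tr_{ij})=1$ give
$$\sum_jw_{ij}r_{ij}=0,\qquad\sum_jw_{ij}=1,\qquad E_i=\sum_ja_{ij}\log\frac{a_{ij}}{w_{ij}} .\tag{3}$$
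Thus $E_i$ is the relative entropy between the desired weights and weights that describe the current position of robot $i$. Setting $y_k=0$ for boundary robots, the envelope theorem gives
$$\nabla_kE=-y_k+\sum_{i\in\mathcal N_k\cap\mathcal I}w_{ik}\,y_i,\qquad k\in[N].\tag{4}$$

*Boundary robots:* With indices modulo $b$, let
$$\ell_k=\|p_{k+1}-p_k\|,\qquad t_k=(p_{k+1}-p_k)/\ell_k,\qquad x_k=\log(\ell_k/\ell_k^*),$$
and let $\varphi_k\in(0,\pi)$ be the turning angle from $t_{k-1}$ to $t_k$. Stars denote values at $q$. Let $\Delta_k$ be the determinant of the $4\times4$ matrix with rows $(1,t_j^T,x_j)$, $j=k-2,\dots,k+1$. Define
$$L=\sum_{k=1}^b\left(\frac{1-\cos(\varphi_k-\varphi_k^*)}{\sin\varphi_k}+\Delta_k^2\right),\qquad V=E+L .\tag{5}$$
Both functions are nonnegative, analytic, and invariant under similarities.

*Clearance, size, and waypoint:* Fix $\bar d$ with $d<\bar d<\min_ch_c(q)$, and let $B(h)=\max\{0,\bar d-h\}^3/(h-d)$ for $h>d$. This function is $C^2$, vanishes for $h\ge\bar d$, and has negative derivative for $h<\bar d$. For a gain $\epsilon\ge0$, define on $\mathcal S$
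$$U_\epsilon=V+\sum_cB(h_c)+\frac\epsilon2(\ell_1-\ell_1^*)^2+\frac12\|p_1-q_1\|^2 .\tag{6}$$

*Controller:* Let $\nu=(\nu_1,\dots,\nu_N)$ be an external command, for instance from an operator or a planner. It can be any continuous function of $(t,p)\in[0,\infty)\times\mathbb R^{2N}$. Given $\alpha>0$, robot $i$ applies
$$\begin{aligned}u_i=\arg\min_{u\in\mathbb R^2}\ &\|u-\nu_i+\nabla_iU_\epsilon(p)\|^2\\ \text{s.t. }\ &\|u\|\le\bar u,\qquad\nabla o_k(p_i)^Tu\ge-\alpha\,o_k(p_i),\quad k\in[M].\end{aligned}\tag{7}$$
No constraint in (7) couples the inputs of different robots.

**Remark IV.1** *(Distributed character):* The terms $E$ and $B(h_c)$ require positions within two hops in $\mathcal G$. The term $L$ concerns only boundary robots, and requires positions within four hops along the boundary. These terms depend only on relative positions and need no common orientation. Only robot 1 uses the waypoint. No robot needs to detect which teammates are physically near it. •

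## V. Analysis of the Solution: Critical Points, Safety, and Stability

The analysis rests on the next inequality. It shows that the local forces in (4) cannot balance unless they all vanish.

**Lemma V.1** *(Local forces cannot cancel):* Let $p\in\mathcal D$ have diameter $R$. For $i\in\mathcal I$, let $m_i=\sum_ja_{ij}r_{ij}$ and $\sigma_i^2=\sum_jw_{ij}\|r_{ij}\|^2>0$. Then
$$\sum_{i\in\mathcal I}\|m_i\|\le\sum_{i\in\mathcal I}\sigma_i^2\|y_i\|\le R^2\sum_{i\in\mathcal I}\|\nabla_iE\| .\tag{8}$$

*Proof:* Since $a_{ij}=w_{ij}(1+y_i^Tr_{ij})$, equation (3) gives
$$m_i=C_iy_i,\qquad C_i=\sum_jw_{ij}r_{ij}r_{ij}^T\succ0 .\tag{9}$$
The trace of $C_i$ is $\sigma_i^2$, which proves the first inequality.

Let $\psi_k=R^2-\|p_k-p_1\|^2\in[0,R^2]$. By (3), $\sum_jw_{ij}\psi_j=\psi_i-\sigma_i^2$ for $i\in\mathcal I$. By (4),
$$\|y_k\|\le\sum_{i\in\mathcal N_k\cap\mathcal I}w_{ik}\|y_i\|+\|\nabla_kE\| .$$
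Multiply by $\psi_k$ and sum over $k\in\mathcal I$. Since $\psi_k\geq 0$ also on the boundary,
$$\sum_{k\in\mathcal I}\psi_k\|y_k\|\le\sum_{i\in\mathcal I}(\psi_i-\sigma_i^2)\|y_i\|+R^2\sum_{k\in\mathcal I}\|\nabla_kE\| .$$
Cancelling the common sum gives the second inequality. ∎

The corresponding result for the boundary is proved in the Appendix.

**Lemma V.2** *(Boundary potential):* On the set of strictly convex counterclockwise $b$-gons:

(i) the critical points of $L$ are the similar copies of $(q_1,\dots,q_b)$;

(ii) the kernel of the Hessian of $L$ at $(q_1,\dots,q_b)$ consists of the infinitesimal similarities;

(iii) the set $\{L\le v,\ p_1=0,\ \ell_1=1\}$ is compact for every $v$.

**Proposition V.3** *(Shape potential):* Under Assumptions 1 and 2:

(i) the critical points of $V$ in $\mathcal D$ are the similar copies of $q$;

(ii) the kernel of $\nabla^2V(q)$ consists of the infinitesimal similarities;

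(iii) the set $\{p\in\mathcal D:V\le v,\ p_1=0,\ \ell_1=1\}$ is compact for every $v$.

*Proof:* (i) Similar copies of $q$ have $V=0$, so they are critical. Conversely, let $p$ be critical. Since $L$ does not depend on the interior robots, $\nabla_iE=0$ for $i\in\mathcal I$. By (8), all $y_i$ and $m_i$ vanish. Then (4) gives $\nabla E=0$, and so $\nabla L=0$.

By Lemma V.2(i), $p$ agrees on the boundary with a similar copy of $q$. Both configurations solve the linear equations $m_i=0$, $i\in\mathcal I$. They coincide by the maximum principle.

(ii) We have $y_i(q)=0$. Expanding (2) and using (9) gives
$$E_i=\tfrac12m_i^TC_i(q)^{-1}m_i+O(\|p-q\|^3).$$
The Hessians of $E$ and $L$ at $q$ are positive semidefinite. A vector therefore lies in the kernel of their sum exactly when it solves the equations $m_i=0$ and is an infinitesimal similarity on the boundary. By the maximum principle, these vectors are the infinitesimal similarities of $q$.

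(iii) Take a sequence in this set. By Lemma V.2(iii), we may assume that its boundary polygons converge to a strictly convex polygon. All robots lie in these polygons, so we may also assume that the positions and the weights $w_{ij}$ converge. By (3),
$$a_{ij}\log\frac1{w_{ij}}\le v+\sum_la_{il}\log\frac1{a_{il}},$$
so the limiting weights are positive. Theorem II.1 shows that the limiting configuration belongs to $\mathcal D$. It satisfies $V\le v$ by continuity. ∎

By (iii) and invariance under similarities, for each $v$ there is $\mu>0$ such that $V(p)\le v$ implies
$$\min_ch_c(p)\ge\mu\ell_1,\qquad\operatorname{diam}(p)\le\frac{\ell_1}{\mu},\qquad\|\nabla V(p)\|\le\frac1{\mu\ell_1}.\tag{10}$$
We next show that the clearance terms create no critical points.

**Proposition V.4** *(Barrier function without spurious critical points):* Under Assumptions 1 and 2, the sublevel sets of $U_\epsilon$ are compact subsets of $\mathcal S$ for every $\epsilon>0$. Moreover, there is $\epsilon^*>0$, depending only on $\mathcal G$, $q$, $(a_{ij})$, $d$, and $\bar d$, such that the critical set of $U_\epsilon$ equals $\mathcal Q$ for all $\epsilon\in(0,\epsilon^*)$.

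*Proof:* On a sublevel set, $V$, $p_1$, and $\ell_1$ are bounded, and $\ell_1>d$. By Proposition V.3(iii), the set lies in a compact subset of $\mathcal D$. The terms $B(h_c)$ keep each $h_c$ bounded away from $d$, which proves compactness in $\mathcal S$.

Points of $\mathcal Q$ are critical because $U_\epsilon$ vanishes there. Let $p$ be any critical point of $U_\epsilon$, with $\epsilon\ge0$. Differentiating along translations gives $p_1=q_1$. Differentiating along the dilation about $q_1$, which leaves $V$ unchanged, gives
$$P(p):=-\sum_cB'(h_c)\,h_c=\epsilon\,\ell_1(\ell_1-\ell_1^*).\tag{11}$$
Every term of $P$ is nonnegative. If $\epsilon>0$ and $P(p)=0$, then all $B'(h_c)$ vanish and $\ell_1=\ell_1^*$. In that case $\nabla V(p)=0$, and $p\in\mathcal Q$ by Proposition V.3(i). Hence, for $\epsilon>0$, every critical point outside $\mathcal Q$ has $P(p)>0$ and satisfies
$$\min_ch_c(p)<\bar d,\qquad\ell_1>\ell_1^* .\tag{12}$$

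Suppose that such points exist for arbitrarily small $\epsilon$. The function (6) is built from semialgebraic functions and logarithms. Theorem II.2 therefore gives a $C^1$ curve $p(\epsilon)$ of such points, for $\epsilon\in(0,\epsilon_1]$. Since they are critical,
$$\frac{d}{d\epsilon}U_\epsilon(p(\epsilon))=\tfrac12(\ell_1-\ell_1^*)^2\ge0 .$$
Thus $U_\epsilon(p(\epsilon))\le v:=U_{\epsilon_1}(p(\epsilon_1))$ along the curve.

In particular $V\le v$, so (10) and (12) give $\ell_1<\bar d/\mu$. It follows that $U_1$ is bounded along the curve, which therefore lies in a compact subset of $\mathcal S$. Let $p^\circ$ be one of its limit points as $\epsilon\to0$.

The point $p^\circ$ is critical for $U_0$. By (11), all $B'(h_c)$ vanish there, so $\nabla V(p^\circ)=0$ and $p^\circ$ is a similar copy of $q$. By the second inequality in (12), its scale is at least one. Hence $\min_ch_c(p^\circ)\ge\min_ch_c(q)>\bar d$, which contradicts the first inequality in (12). ∎

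We can now state the main result.

**Theorem V.5** *(Safety of all pairs and global convergence):* Let Assumptions 1 and 2 hold. Let $p(0)\in\mathcal S$ satisfy $o_k(p_i(0))>0$ for all $i$ and $k$. Then the closed loop under (7) has a solution, and every maximal solution has the following properties.

(i) For any $\epsilon\ge0$ and any continuous command $\nu$, the solution is defined for all $t\ge0$, remains in $\mathcal S$, and keeps (7) feasible. For all $t\geq0$, all $i\ne j$, and all $k$,
$$\|p_i(t)-p_j(t)\|>d,\qquad o_k(p_i(t))>0 .$$

(ii) Let $\epsilon\in(0,\epsilon^*)$. Suppose that $\nu$ vanishes after some time and that all $o_k(p_i(t))$ stay bounded away from zero. Then $p(t)$ converges exponentially to a point of $\mathcal Q$. In particular, without obstacles or commands, $\mathcal Q$ is asymptotically stable and attracts every point of $\mathcal S$.

(iii) Let $\epsilon=0$, and suppose that there are no obstacles or commands. Then $p(t)$ is bounded and approaches the set of similar copies of $q$ with $p_1=q_1$.

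*Proof:* (i) On the open set where $p\in\mathcal S$ and all $o_k(p_i)>0$, the input $u=0$ is strictly feasible for (7). The feasible sets are compact and convex and the cost is strictly convex, so the minimizer is continuous in $(t,p)$. Solutions therefore exist by Peano's theorem. By (1),
$$\dot U_\epsilon\le\nu^Tu-\|u\|^2\le\tfrac14\|\nu\|^2 .\tag{13}$$

On a bounded time interval, the speed limit bounds $p$, and hence $\nu$. Then (13) bounds $U_\epsilon$. Since $\ell_1$ is bounded, so is $U_1$. Also, $o_k(p_i(t))\ge e^{-\alpha t}o_k(p_i(0))$. By Proposition V.4, the solution stays in a compact subset of the open set above on each bounded interval. It is therefore defined for all $t\ge0$. Lemma III.2 gives the separation of all pairs.

(ii) Once $\nu$ vanishes, (13) gives $\dot U_\epsilon\le-\|u\|^2$, and the solution stays in a compact sublevel set $\Omega$.

By Proposition V.3(ii), (6), and rotational symmetry, the kernel of $\nabla^2U_\epsilon$ at a point of $\mathcal Q$ is the tangent line to the circle $\mathcal Q$. Hence $U_\epsilon$ and $\|\nabla U_\epsilon\|^2$ are both comparable to the squared distance to $\mathcal Q$ near $\mathcal Q$. By Proposition V.4, neither vanishes elsewhere. There are thus $c_1,c_2>0$ with
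$$c_1U_\epsilon\le\|\nabla U_\epsilon\|^2\le c_2U_\epsilon\quad\text{on }\Omega .$$

Along the solution, the feasible sets of (7) contain a ball of some fixed radius $r>0$ about the origin. Either $u_i=-\nabla_iU_\epsilon$, or $u_i$ lies on the boundary of the feasible set and $\|u_i\|\ge r$. Since $\nabla U_\epsilon$ is bounded on $\Omega$, there is $c_3>0$ such that
$$c_3\|\nabla U_\epsilon\|\le\|u\|\le\|\nabla U_\epsilon\| .$$
Therefore $\dot U_\epsilon\le-c_1c_3^2U_\epsilon$ and $\|\dot p\|\le\sqrt{c_2U_\epsilon}$. This proves exponential convergence to a point of $\mathcal Q$. Stability follows by using $U_\epsilon$ as a Lyapunov function.

(iii) By (13), $U_0$ is nonincreasing, so $V$ and $e=p_1-q_1$ are bounded. Let $J=\frac12\sum_i\|p_i-q_1\|^2$. By (10), whenever $J$ is large enough, $\ell_1$ is so large that all clearance terms vanish and $\|\nabla V\|\le\bar u$.

At such times $u_i=-\nabla_iV$ for $i\neq1$, and $u_1=\Pi(-\nabla_1V-e)$, where $\Pi$ is the projection onto the ball of radius $\bar u$. Invariance under dilations gives $\sum_i(p_i-q_1)^T\nabla_iV=0$. Hence
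$$\dot J=e^T\big(\Pi(-\nabla_1V-e)-\Pi(-\nabla_1V)\big)\le0,$$
by monotonicity of $\Pi$. So $J$ is bounded, and the solution stays in a compact subset of $\mathcal S$. By LaSalle's principle it approaches the critical set of $U_0$. By (11) and Proposition V.3(i), this set consists of similar copies of $q$ with $p_1=q_1$. ∎

**Remark V.6** *(Scope of the guarantee):* Commands and obstacles can deform the team by a large amount. By (i) it remains in $\mathcal S$, and by (ii) it recovers the formation once they cease to act. An obstacle can still stall the team. The threshold $\epsilon^*$ is not explicit, although (iii) shows that no gain condition is needed if the final size is left free. The team may expand during the transient, by a finite amount that we do not quantify. Links are assumed to transmit instantaneously at any length. •

## VI. Convergence Rate with a Fixed Boundary

Inequality (8) also gives explicit estimates. Here we consider point robots without obstacles or speed limits, with $q\in\mathcal D$ and $\mathcal I\neq\emptyset$. The boundary robots are held at their desired positions, and
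$$\dot p_i=-\nabla_iE(p),\qquad i\in\mathcal I .\tag{14}$$
Let $D$ be the diameter of $q$, and let $\rho>0$ satisfy
$$\sum_ja_{ij}(q_j-q_i)(q_j-q_i)^T\succeq\rho^2I,\qquad i\in\mathcal I .$$
Note that $\rho\le D$.

**Theorem VI.1** *(Explicit global rate):* Let Assumption 1 hold, and let $p(0)\in\mathcal D$ agree with $q$ on the boundary. Let $r_0>0$ be the smallest initial distance from an interior robot to the boundary of the convex hull of its neighbors. Then the solution of (14) stays in $\mathcal D$ for all $t\ge0$, and
$$\max_i\|p_i(t)-q_i\|\le\frac{D^3}{\rho^2}\sqrt{\frac{ND}{2r_0}}\;e^{-\gamma t/2},\qquad\gamma=\frac{\rho^8}{64N^2D^{10}} .$$

*Proof:* The function $E$ is nonincreasing, so Proposition V.3(iii) gives invariance of $\mathcal D$ and existence for all $t\geq0$. The diameter of $p$ is always $D$. Let $e_i=p_i-q_i$, $\delta=\max_i\|e_i\|$, and $\bar m=\max_i\|m_i\|$.

First we bound $\delta$ from above. For $i\in\mathcal I$, we have $\|e_i\|\le\sum_ja_{ij}\|e_j\|+\bar m$. The function $\psi_i^*=D^2-\|q_i-q_1\|^2\ge0$ satisfies $\psi_i^*\ge\sum_ja_{ij}\psi_j^*+2\rho^2$. Applying the maximum principle to $\|e_i\|-\bar m\psi_i^*/(2\rho^2)$ gives
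$$\delta\le\frac{D^2\bar m}{2\rho^2}.\tag{15}$$
Together with (8) and the Cauchy–Schwarz inequality, this yields
$$-\dot E=\sum_{i\in\mathcal I}\|\nabla_iE\|^2\ge\frac{4\rho^4\delta^2}{ND^8}.\tag{16}$$

Next we bound $\delta$ from below. Suppose that $\delta\le\rho^2/(16D)$, and fix $i\in\mathcal I$. Let $\bar p=p_i+m_i$ and $\Sigma$ be the mean and covariance of the neighbors' positions under the weights $a_{ij}$. The standard deviation in every direction is at least $\rho-\delta$, so $\Sigma\succeq\rho^2I/4$. Also $\|m_i\|\le2\delta$. Hence the numbers $s_j=m_i^T\Sigma^{-1}(p_j-\bar p)$ satisfy $|s_j|\le8\delta D/\rho^2\le1/2$.

The weights $\tilde w_j=a_{ij}(1-s_j)$ are positive, sum to one, and satisfy $\sum_j\tilde w_jr_{ij}=0$. Jensen's inequality gives
$$\sum_ja_{ij}\log\frac{\tilde w_j(1+y_i^Tr_{ij})}{a_{ij}}\le0 .$$
Since $-\log(1-s)\le s+s^2$ for $|s|\le1/2$, we obtain
$$E_i\le-\sum_ja_{ij}\log(1-s_j)\le m_i^T\Sigma^{-1}m_i\le\frac{16\delta^2}{\rho^2}.$$
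Thus either $\delta>\rho^2/(16D)$ or $E\le16N\delta^2/\rho^2$. In both cases $\delta^2\ge\rho^4\min\{E,N\}/(256ND^2)$, and (16) gives
$$\dot E\le-\gamma\min\{E,N\}.$$

Let $F=e^{E/N}-1$. Since $\min\{s,1\}\ge1-e^{-s}$ for $s\ge0$, we have $\dot F\le-\gamma F$. At time zero, the function $z\mapsto1+y_i^Tz$ is positive on the ball $\|z\|\le r_0$, so $\|y_i\|\le1/r_0$. Then $E_i\le\log(1+D/r_0)$ and $F(0)\le D/r_0$. Therefore
$$E(t)\le NF(t)\le\frac{ND}{r_0}e^{-\gamma t}.$$
Finally, (3) and Pinsker's inequality give $\|m_i\|\le D\sum_j|a_{ij}-w_{ij}|\le D\sqrt{2E}$. Substituting in (15) completes the proof. ∎

In units where $D=1$, the time to reach a given accuracy is polynomial in $N$ and $1/\rho$, and logarithmic in $1/r_0$. The flow (14) is a memoryless two-hop counterpart of the centralized deformation in [17]. It also contracts the space of drawings with fixed boundary to a point, so the contractibility known from [18], [19] can be realized by a local rule.

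## VII. Conclusions

We have shown that a fixed triangulated or 3-connected planar graph carries enough information to protect every pair of robots and, in free space, to recover a formation from every convex drawing with clearance. The key step is to measure each robot's error through its barycentric weights, which produces local forces that cannot cancel. Open questions include explicit bounds on $\epsilon^*$ and on the transient expansion, convergence when obstacles block the team, the effect of communication delays, and extensions to three dimensions.

## Appendix

*Proof of Lemma V.2:* Write $t_k=(\cos\theta_k,\sin\theta_k)$ and $\varphi_k=\theta_k-\theta_{k-1}$, with $\theta_0=\theta_b-2\pi$. Formula (5) defines $L$ on the open set $\mathcal O$ of all $(\theta,x)\in\mathbb R^{2b}$ with every $\varphi_k\in(0,\pi)$. Up to translation, and a common shift of $\theta$ by a multiple of $2\pi$, strictly convex counterclockwise polygons correspond to the points of $\mathcal O$ that satisfy the closure condition
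$$Z(\theta,x):=\sum_k\ell_k^*e^{x_k}t_k=0 .$$

Let $T_\theta\subset\mathbb R^b$ be the space of vectors $(\beta+\xi^Tt_k)_k$, with $\beta\in\mathbb R$ and $\xi\in\mathbb R^2$. Adding an element of $T_\theta$ to $x$ does not change $L$. Three distinct points of a circle are affinely independent, so all $\Delta_k$ vanish if and only if $x\in T_\theta$. This includes the case $b=3$, where both conditions always hold.

The derivative of $Z$ in the direction $\delta x=(\xi^Tt_k)_k$ is $H\xi$, where $H=\sum_k\ell_kt_kt_k^T\succ0$. Thus $\{Z=0\}$ is a submanifold. These directions span a complement of its tangent space, and $L$ is constant along them.

(i) By the last observation, a critical point of $L$ on $\{Z=0\}$ is critical on all of $\mathcal O$. The sum $\sum_k\Delta_k^2$ is a positive semidefinite quadratic form in $x$, so stationarity in $x$ forces all $\Delta_k=0$. Stationarity in $\theta$ then says that the derivatives of the angle terms,
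$$\frac{\cos\varphi_k^*-\cos\varphi_k}{\sin^2\varphi_k},\qquad k\in[b],$$
are all equal. They have the signs of the differences $\varphi_k-\varphi_k^*$, which sum to zero. Hence $\varphi=\varphi^*$, and after a rotation $t_k=t_k^*$.

Write $x_k=\beta+\xi^Tt_k$. Both the polygon and the desired polygon are closed, so
$$\sum_k\ell_k^*\big(e^{\xi^Tt_k}-1\big)\,\xi^Tt_k=0 .$$
Every term is nonnegative and the $t_k$ span $\mathbb R^2$, so $\xi=0$. The polygon is therefore a similar copy of the desired one. Conversely, such copies have $L=0$ and are critical.

(ii) At the desired polygon, $x=0$, and the Hessian is the quadratic form
$$\sum_k\frac{(\delta\varphi_k)^2}{\sin\varphi_k^*}+2\sum_k\Delta_k(\theta^*,\delta x)^2 .$$
It vanishes exactly when $\delta\theta$ is constant and $\delta x_k=\beta+\xi^Tt_k$. For such variations, the linearized closure condition reads $H\xi=0$, so $\xi=0$. What remains are rotations and scalings, together with the translations that were factored out.

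(iii) On $\{L\le v\}$, the angles $\varphi_k$ stay in a compact subset of $(0,\pi)$. The $3\times3$ determinants with rows $(1,t_j^T)$, for three consecutive indices $j$, are therefore bounded away from zero. Write $x_k=\beta+\xi^Tt_k+\eta_k$ with $\eta_1=\eta_2=\eta_3=0$. Since the $\Delta_k$ are bounded, expanding them along the last column bounds $\eta_4,\dots,\eta_b$ in turn.

With $s_k=\xi^Tt_k$, closure gives
$$\sum_k\ell_k^*e^{\eta_k}\,s_ke^{s_k}=0 .$$
Since $se^s\ge-1/e$, this bounds $\max_ks_k$ from above. Moreover, $\max_ks_k\ge\|\xi\|\cos(\max_k\varphi_k/2)$, so $\xi$ is bounded. The normalization $\ell_1=1$ then bounds $\beta$. All lengths thus lie in a compact subset of $(0,\infty)$, and all turning angles in a compact subset of $(0,\pi)$. Together with $p_1=0$ and the continuity of $L$, this proves compactness. ∎
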